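# All-or-nothing optimal controls and the sharp switch-off threshold for a sparse boundary control problem with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study boundary control of the heat equation with a cubic boundary condition and zero initial state. The control is subject to a lower bound and a mixed control-state constraint, and the cost contains its $L^1$-norm with weight $\kappa$. We show that this term can fail to produce a nonzero sparse control for every $\kappa$. For every bounded Lipschitz domain and every time horizon, there are bounds and an open set of targets such that, for all $\kappa>0$, each globally optimal control either vanishes identically or is uniformly negative. The example also disproves a published implication between the size of the adjoint state and the vanishing of the control. Moreover, we prove that the value of $\kappa$ at which zero becomes globally optimal is at most twice the value predicted by the first-order conditions. For fixed bounds and horizon $T\to\infty$, the best factor valid for all targets is $2-(c_*+o(1))T^{-3/4}$, with an explicit constant $c_*$.

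**Keywords:** semilinear parabolic equation, sparse boundary control, mixed control-state constraints, global solutions, counterexample, sharp constant

## 1. Introduction

This paper asks how much sparsity an $L^1$-term guarantees when a nonlinear state equation is combined with a mixed control-state constraint. We work with the model problem of Casas and Tröltzsch (2019).

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$, and set $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The problem is

$$\min J_\kappa(u):=\frac12\int_Q|y-y_Q|^2\,dxdt+\int_\Sigma\Big(\frac\nu2|u|^2+\kappa|u|\Big)\,d\sigma dt,\tag{1.1}$$

where $y=y_u$ solves

$$\partial_ty-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+y^3=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0,\tag{1.2}$$

under the constraints

$$u_a\le u\le u_d+y\quad\text{a.e. on }\Sigma.\tag{1.3}$$

The data are $y_Q\in L^\infty(Q)$, $\nu,\kappa>0$ and $u_a<0<u_d$. "Optimal" always means globally optimal.

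If $y$ is a temperature, the upper constraint limits the rate of heating. It also has a second effect: wherever the boundary is colder than $-u_d$, the cooling cannot be switched off.

For linear elliptic equations, Stadler (2009) showed that the optimal control vanishes where the adjoint state is small. It vanishes identically once $\kappa$ reaches the maximum norm of the adjoint state of the zero control. Casas, Herzog and Wachsmuth (2012) obtained the pointwise relation for semilinear equations. Sparse control under mixed constraints was treated by Casas and Tröltzsch (2019, 2020, 2021). For a class of problems containing (1.1)–(1.3), Theorem 4.5 of their 2019 paper states, under constraint qualifications, that

$$|\bar\psi(x,t)|\le\kappa\ \Longrightarrow\ \bar u(x,t)=0,\tag{1.4}$$

where $\bar\psi$ is the adjoint state. It also states that $\bar u=0$ for all $\kappa$ above a threshold, which is obtained from a priori bounds over the whole feasible set.

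For bilinear systems, El Mezegueldy and Dardour (2026) distinguish the value of $\kappa$ at which zero becomes stationary from a larger value, defined by a supremum over all controls. They show that other stationary controls can exist in between. We know of no sharp comparison between the first-order threshold and the true one for a semilinear equation.

We prove two results. The first concerns the value $\kappa_{\rm off}$ at which zero becomes optimal and the value $\kappa_{\rm lin}$ at which it becomes stationary. We show that $\kappa_{\rm lin}\le\kappa_{\rm off}\le2\kappa_{\rm lin}$, so one linear equation locates $\kappa_{\rm off}$ up to a factor of two. No smaller factor works for all horizons: for fixed $\Omega,\nu,u_a,u_d$,

$$\sup_{y_Q:\ \kappa_{\rm lin}>0}\frac{\kappa_{\rm off}}{\kappa_{\rm lin}}=2-\frac{1+o(1)}{\sqrt{\max\{|u_a|,u_d\}}}\Big(\frac{6|\Omega|}{|\Gamma|\,T}\Big)^{3/4}\qquad\text{as }T\to\infty .$$

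The second result, Theorem 4.1, shows that there may be no sparsity at all below $\kappa_{\rm off}$. For any $\Omega,T,\nu$, take $|u_a|$ sufficiently large and then $u_d$ sufficiently small. There is an open set of targets for which all optimal controls satisfy $\bar u\le-\delta<0$ a.e. on $\Sigma$, for every $\kappa<\kappa_{\rm off}$. For $\kappa$ close to $\kappa_{\rm off}$, the implication (1.4) then fails on all but a prescribed small fraction of $\Sigma$, although the hypotheses of the cited theorem hold. The all-or-nothing behavior needs both the nonlinearity and the mixed constraint, see Remark 3.

Our examples use large targets that oscillate rapidly in time. Large targets were used to produce multiple minimizers by Pighin (2023), and the passage to the limit in pulsed controls is the classical relaxation technique, see Warga (1972). The upper bound $2$ comes from an $L^1$-estimate of the type of Brezis and Strauss (1973), which Ponce and Wilmet (2018) used in sparse control for other purposes.

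## 2. The state equation and auxiliary results

Integrals without a specified domain are taken over $\Sigma$, and $\|\cdot\|_r$ is the norm of $L^r(\Sigma)$. We write $W(0,T)=\{w\in L^2(0,T;H^1(\Omega)):\partial_tw\in L^2(0,T;H^1(\Omega)^*)\}$.

A *forward solution* is a weak solution $w\in W(0,T)\cap C(\bar Q)$ of $\partial_tw=\Delta w$ with the stated boundary condition. A *backward solution* solves $-\partial_tw=\Delta w$ instead. All our boundary conditions have the form

$$\partial_nw+\ell w^3+cw=g,\qquad \ell\in\{0,1\},\quad c,g\in L^\infty(\Sigma).\tag{2.1}$$

We use the following known facts, also with time reversed.

**(P1)** For every initial value in $C(\bar\Omega)$, (2.1) has a unique forward solution. Its maximum norm is bounded in terms of $\Omega$, $T$ and the supremum norms of $c$, $g$ and the initial value. If the other data are fixed, weak* convergence of $g$ in $L^\infty(\Sigma)$ implies uniform convergence of $w$.

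**(P2)** If $g_1\le g_2$ and $w_1(0)\le w_2(0)$, then $w_1\le w_2$. If, in addition, $g_1<g_2$ on a subset of $\Gamma\times(0,t)$ of positive measure, then $w_1(t)<w_2(t)$ on $\bar\Omega$.

**(P3)** The Neumann heat semigroup is strongly continuous on $C(\bar\Omega)$. Its symmetric kernel satisfies, with some $C>0$,

$$0\le K(t,x,\xi)\le Ct^{-N/2}e^{-|x-\xi|^2/(Ct)}\quad(t\le1),\qquad \big|K(t,x,\xi)-|\Omega|^{-1}\big|\le Ce^{-t/C}\quad(t\ge1).$$

For (P1) and the first part of (P2), see Casas and Tröltzsch (2019), Section 2, and Raymond and Zidani (1999). For the strict inequality, one compares $w_2-w_1$ with the solution of a linear problem with a large constant Robin coefficient. The kernel of that problem is positive on $\bar\Omega\times\bar\Omega$, see Arendt, ter Elst and Glück (2020). For (P3), see Nittka (2011) and Davies (1989).

We also use the chain rule and Green's formula. If $w$ is a forward solution, $\chi$ is a backward solution, and $H$ is of class $C^2$ on the range of $w$, then

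$$\frac d{dt}\int_\Omega H(w)+\int_\Omega H''(w)|\nabla w|^2=\int_\Gamma H'(w)\,\partial_nw,\tag{2.2}$$

$$\Big[\int_\Omega w\chi\Big]_{t=0}^{t=T}=\int(\chi\,\partial_nw-w\,\partial_n\chi).\tag{2.3}$$

By $S_0g$ we denote the forward solution with $\partial_nw=g$ and $w(0)=0$. The set of all $u\in L^\infty(\Sigma)$ satisfying (1.3) is denoted by $F$.

**Lemma 1** *Let $u\in L^\infty(\Sigma)$, $y=y_u$ and $Y=y_{|u|}$. Then $|y|\le Y\le S_0|u|$ and*

$$\|u\|_1-\|y^3\|_1\ \ge\ \|u\|_1-\|Y^3\|_1=\int_\Omega Y(T)\ \ge0.\tag{2.4}$$

*If $u\in F$, then $-|u_a|^{1/3}\le y\le1+u_d$ and $u\le 1+2u_d$.*

*Proof.* The first inequalities follow from (P2), since $y_{-|u|}=-Y$. The identity in (2.4) is (2.3) with $\chi=1$. For $u\in F$, we have $\partial_ny+y^3\ge u_a$ and $\partial_ny+y^3-y\le u_d$. Comparison with constants gives the bounds on $y$, and (1.3) gives the bound on $u$. □

The adjoint state $\varphi^0$ of the zero control solves

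$$-\partial_t\varphi^0-\Delta\varphi^0=-y_Q\ \text{ in }Q,\qquad\partial_n\varphi^0=0\ \text{ on }\Sigma,\qquad\varphi^0(T)=0 .\tag{2.5}$$

Its trace belongs to $C_T:=\{\phi\in C(\bar\Sigma):\phi(\cdot,T)=0\}$.

**Lemma 2** *The linear mapping $y_Q\mapsto\varphi^0|_{\bar\Sigma}$ is continuous from $L^\infty(Q)$ to $C_T$. The image of $C^\infty(\bar Q)$ is dense in $C_T$.*

*Proof.* Continuity follows from $|\varphi^0|\le T\|y_Q\|_{L^\infty(Q)}$. Every $\phi\in C_T$ is a uniform limit of finite sums $\sum_i\alpha_i(t)g_i(x)$ of products of polynomials with $\alpha_i(T)=0$. By (P3), each $g_i$ can be approximated uniformly by elements of the domain of the Neumann Laplacian in $C(\bar\Omega)$. The resulting sum solves (2.5) with some $y_Q\in C(\bar Q)$, which we finally approximate by polynomials. □

Both of our constructions use trains of pulses. For $0<\theta_0<1$, $0<t_1\le T$ and $j\in\mathbb N$, set

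$$E_j=\Gamma\times\bigcup_{i=0}^{j-1}\Big[\frac{i\,t_1}j,\frac{(i+\theta_0)t_1}j\Big],\qquad\theta=\theta_0\,1_{\{t<t_1\}}.\tag{2.6}$$

Then $1_{E_j}\to\theta$ weakly* in $L^\infty(\Sigma)$ as $j\to\infty$.

## 3. Optimal control problem and its switch-off threshold

Since $0\in F$, optimal controls exist by Casas and Tröltzsch (2019), Theorem 3.1. We define

$$\kappa_{\rm off}=\inf\{\kappa>0:\ u=0\text{ is optimal}\},\qquad\kappa_{\rm lin}=\max_{\bar\Sigma}|\varphi^0|.$$

For $u\ne0$, the value $J_\kappa(u)$ increases strictly with $\kappa$. Hence zero is the only optimal control for $\kappa>\kappa_{\rm off}$, and it is not optimal for $\kappa<\kappa_{\rm off}$.

Testing (2.5) with $y_u$ gives

$$J_\kappa(u)-J_\kappa(0)=\int\varphi^0\,(u-y_u^3)+\kappa\|u\|_1+q(u),\qquad q(u):=\frac12\|y_u\|_{L^2(Q)}^2+\frac\nu2\|u\|_2^2 .\tag{3.1}$$

This identity leads to the constant

$$R(T)=\sup_{u\in F\setminus\{0\}}\frac{\|u-y_u^3\|_1}{\|u\|_1},$$

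which depends neither on $y_Q$ nor on $\nu$.

**Theorem 3.1 (Bounds for the threshold)** *For every $y_Q\in L^\infty(Q)$,*

$$\kappa_{\rm lin}\le\kappa_{\rm off}\le R(T)\,\kappa_{\rm lin}\le2\,\kappa_{\rm lin}.$$

*For every $r<R(T)$, there is $y_Q\in C^\infty(\bar Q)$ with $\kappa_{\rm lin}>0$ and $\kappa_{\rm off}\ge r\,\kappa_{\rm lin}$.*

*Proof.* Suppose that zero is optimal, and let $g\in L^\infty(\Sigma)$. By Lemma 1, $|y_{sg}|\le sS_0|g|$ for $s>0$, so $sg\in F$ for small $s$. Dividing (3.1) by $s$ and letting $s\to0$, we obtain $\int\varphi^0g+\kappa\|g\|_1\ge0$. Thus $\kappa\ge\kappa_{\rm lin}$.

If $\kappa\ge R(T)\kappa_{\rm lin}$, the right-hand side of (3.1) is nonnegative on $F$, so zero is optimal. Moreover, (2.4) gives $R(T)\le2$.

Finally, let $0<r<R(T)$. Choose $u\in F$ with $\|u-y_u^3\|_1>r\|u\|_1$, and then $\phi\in C_T$ with

$$\int\phi\,(u-y_u^3)+r\|\phi\|_\infty\|u\|_1<0 .$$

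By Lemma 2, we may assume that $\phi$ is the trace of $\varphi^0$ for a smooth target. Multiplying this target by a large number does not change $q(u)$. It therefore makes (3.1) negative for $\kappa=r\kappa_{\rm lin}$. □

**Theorem 3.2 (Sharp asymptotics)** *Fix $\Omega$ and $u_a<0<u_d$. Set $U=\max\{|u_a|,u_d\}$ and $\gamma=|\Gamma|/|\Omega|$. Then*

$$\lim_{T\to\infty}T^{3/4}\big(2-R(T)\big)=c_*:=U^{-1/2}\,(6/\gamma)^{3/4}.$$

The proof is given in the Appendix. Asymptotically extremal controls consist of short pulses of amplitude $U$ during the first two thirds of the time interval.

**Remark 1** No bound of this kind extends to the full class of equations in Casas and Tröltzsch (2019). Replace the heat equation in (1.2) by $\partial_ty-\Delta y+y^3=0$, which leaves (2.5) unchanged. Choose $y_Q$ so that $\varphi^0\in C_c^\infty(Q)$ is nonnegative and nonzero. Then $\kappa_{\rm lin}=0$, and the first term in (3.1) becomes $-\int_Q\varphi^0y_u^3$. This is negative for the feasible control $u=u_d$. After scaling the target, we obtain $\kappa_{\rm off}>0$.

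## 4. Necessary optimality conditions and loss of sparsity

### 4.1. Lagrange multiplier rule

Let $\bar u$ be optimal with state $\bar y$. Let $Sg$ be the forward solution with $\partial_nw+3\bar y^2w=g$ and $w(0)=0$. Consider the condition

$$\max_{\bar\Sigma}\big(u_a-u_d-\bar y-S(u_a-\bar u)\big)<0.\tag{4.1}$$

It implies Assumption 4 of Casas and Tröltzsch (2019), with Slater point $u_a$, and their Assumption 5. Their Assumptions 1–3 always hold for (1.1)–(1.3). Thus (4.1) ensures all hypotheses of their Theorem 4.5.

Under (4.1), their Theorems 4.2 and 4.3 provide $\bar\lambda,\bar\mu\in L^\infty(\Sigma)$ such that, a.e. on $\Sigma$,

$$\begin{gathered}|\bar\lambda|\le1,\quad\bar\lambda\bar u=|\bar u|,\qquad\bar\mu\ge0,\quad\bar\mu\,(u_d+\bar y-\bar u)=0,\\ \bar\psi+\nu\bar u+\kappa\bar\lambda+\bar\mu\ge0,\quad\text{with equality where }\bar u>u_a.\end{gathered}\tag{4.2}$$

Here, the adjoint state solves

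$$-\partial_t\bar\psi-\Delta\bar\psi=\bar y-y_Q,\qquad\partial_n\bar\psi+3\bar y^2\bar\psi=-\bar\mu,\qquad\bar\psi(T)=0.\tag{4.3}$$

### 4.2. A relaxed problem with two solutions

Our controls will be negative, so we work with $v=-u$, $z=-y$ and $U=|u_a|$. Then $z=y_v$, and (1.3) becomes $z-u_d\le v\le U$.

Fix $0<\theta_0\le1/10$. For $U>1$ and $\theta$ as in (2.6), let $Z$ be the forward solution of

$$\partial_nZ+Z^3=V:=\theta U+(1-\theta)Z,\qquad Z(0)=0.\tag{4.4}$$

This equation describes, for $u_d=0$, maximal cooling during a fraction $\theta$ of the time and minimal cooling otherwise. By (P2), $0<Z\le U^{1/3}$ for $t>0$.

Let $\beta$ be the backward solution of the linear problem

$$\partial_n\beta+(Z^2-1)\,a=1,\qquad a:=(1-\theta)\beta-\theta,\qquad\beta(T)=\tfrac12 .\tag{4.5}$$

We shall use the identities

$$a=\beta-\theta(1+\beta),\qquad1+a=(1-\theta)(1+\beta).\tag{4.6}$$

**Lemma 3** *There are $t_0\in(0,T)$ with $S_01_{\{t<t_0\}}\le1/4$ and $U_0\ge8$ with the following property. For every $U\ge U_0$, one can choose $t_1\in(t_0,T)$ so that*

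$$Z\ge3\ \text{ for }t\ge t_0,\qquad0<\beta<\tfrac12\ \text{ for }t<T,\qquad a\ge0,\qquad a>0\ \text{ for }t>t_1 .$$

*Proof.* a) *Choice of $t_0$.* Take $h>0$ so small that the backward solution with constant flux $h$ and final value zero is at most $1/4$. This solution is positive for $t<T$.

Let $\chi$ be the backward solution with $\chi(T)=0$ and flux $h$ for $t>t_0$, but flux $-2$ for $t<t_0$. It lies below the first solution, agrees with it for $t\ge t_0$, and converges to it uniformly as $t_0\to0$. By (P1), we can therefore fix $t_0$ such that $0<\chi\le1/4$ for $t<T$ and $S_01_{\{t<t_0\}}\le1/4$.

b) *Choice of $U_0$.* Put $M=\sqrt{9+8h}$. Choose $A>0$ such that $\zeta=AS_01$ satisfies $\zeta\ge M+1$ for $t\ge t_0$. Take $U_0\ge8$ with $\theta_0U_0\ge A+\max\zeta^3$, and fix $U\ge U_0$.

For $t_1=T$, the function $\zeta$ is a subsolution of (4.4). For general $t_1$,

$$\partial_nZ+Z^3-(1-\theta_0)Z=\theta_0U-\theta_0(U-Z)1_{\{t>t_1\}} .$$

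Hence (P1) gives $Z\ge M$ for $t\ge t_0$ whenever $t_1$ is close enough to $T$.

c) *Upper bound for $\beta$.* Set $\beta_0=\frac12-\chi$. Then $a_0=(1-\theta)\beta_0-\theta$ takes values in $[\frac18,\frac12]$. The expression $\partial_n\beta_0+(Z^2-1)a_0$ is at least $3/2$ for $t<t_0$. For $t>t_0$, it is at least $-h+(M^2-1)/8=1$. By (P2), $\beta\le\beta_0<\frac12$ for $t<T$.

d) *Positivity.* On $(t_1,T)$, we have $a=\beta$, and (P2) gives $\beta\ge0$ there. Hence $\partial_n\beta+U\beta\ge0$ on this interval. Thus $\beta$ dominates the backward solution with $\partial_nw+Uw=0$ and $w(T)=\frac12$, which is continuous and independent of $t_1$. For $t_1$ close to $T$, it follows that $\beta\ge\frac14$ on $\bar\Omega\times[t_1,T]$.

On $(0,t_1)$, the function $a$ is a backward solution with

$$\partial_na+(1-\theta_0)(Z^2-1)a=1-\theta_0$$

and final value at least $1/8$. Therefore $a\ge0$, which also gives $\beta>0$. □

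From now on, $U\ge U_0$ and $t_1$ are fixed as in Lemma 3. We call $(p,v)\in L^\infty(\Sigma)^2$ a *relaxed control* if, with $z=y_v$,

$$0\le p\le\theta U,\qquad v\ge p+(1-\theta)z .$$

The function $p$ represents the part of $v$ applied during the pulses. For $k\ge0$, define the gain

$$\Pi_k(p,v)=\int(1+\beta)(p-\theta z^3)-\frac12\int_\Omega z(T)-k\int v .$$

The weight $\beta$ has been chosen so that the maximizer jumps from $(\theta U,V)$ to $(0,0)$ at $k=1$.

**Lemma 4** *We have $\Pi_k(\theta U,V)=(1-k)\int V$. Suppose that a relaxed control satisfies*

$$\Pi_k(p,v)\ge\max\Big\{0,\ (1-k)\int V\Big\}.\tag{4.7}$$

*Then either $(p,v)=(0,0)$ and $k\ge1$, or $(p,v)=(\theta U,V)$ and $k\le1$.*

*Proof.* Let $\hat z$ be the forward solution of

$$\partial_n\hat z+\hat z^3=\hat v:=p+(1-\theta)\hat z,\qquad\hat z(0)=0.$$

By (P2), $0\le\hat z\le\min\{z,Z\}$, and hence $0\le\hat v\le\min\{v,V\}$. It follows that

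$$\Pi_k(p,v)\le\Pi_k(p,\hat v).\tag{4.8}$$

If $v\ne\hat v$, then $v>p+(1-\theta)z$ on a set of positive measure. In this case $z(T)>\hat z(T)$, and (4.8) is strict.

Green's formula (2.3) and (4.5) yield

$$\frac12\int_\Omega\hat z(T)=\int\beta\big(p+(1-\theta)\hat z-\hat z^3\big)-\int\hat z\,(1+a-aZ^2).$$

Inserting this in the gain and using (4.6), we obtain

$$\Pi_k(p,\hat v)=(1-k)\int\hat v-\int a\,\hat z\,(Z^2-\hat z^2).\tag{4.9}$$

For $p=\theta U$, this proves the first assertion.

The first term on the right of (4.9) is at most the right-hand side of (4.7), and the last integral is nonnegative. Thus (4.7) forces equality in all these estimates. In particular, $v=\hat v$, and $\hat z(Z-\hat z)=0$ on $\Gamma\times(t_1,T)$.

On this set, (P2) gives $\hat z>0$ unless $p=0$, and $\hat z<Z$ unless $p=\theta U$. Only the two stated controls remain, and (4.7) gives the corresponding restrictions on $k$. □

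### 4.3. Absence of sparsity of the optimal controls

We now transfer this alternative to the original problem. Closeness to the relaxed solution does not exclude a small zero set. The multiplier rule will remove it.

**Theorem 4.1 (All or nothing)** *Let $\Omega$, $T$, $\nu$ and $\varepsilon>0$ be given. There is $U_0>0$ with the following property. For every $u_a\le-U_0$, there are $\delta>0$ and an open set $\mathcal Y\subset L^\infty(Q)$, containing smooth functions, such that the following holds whenever $0<u_d\le\delta$ and $y_Q\in\mathcal Y$.*

*(i) We have $\kappa_{\rm off}>0$. For every $\kappa>0$, every nonzero optimal control satisfies*

$$\bar u\le-\delta\quad\text{a.e. on }\Sigma .$$

*In particular, this holds for all optimal controls if $\kappa<\kappa_{\rm off}$, while $\bar u=0$ if $\kappa>\kappa_{\rm off}$.*

*(ii) Every nonzero optimal control satisfies (4.1).*

*(iii) Let $\frac23\kappa_{\rm off}\le\kappa<\kappa_{\rm off}$. For every optimal control and all multipliers satisfying (4.2)–(4.3),*

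$$\big|\{(x,t)\in\Sigma:|\bar\psi(x,t)|<\kappa\}\big|\ge(1-\varepsilon)|\Sigma| .$$

*Proof.* a) *The data.* Take $\theta_0=\min\{1/10,\varepsilon/2\}$, and let $U_0$ and, for $U=|u_a|$, $t_1$ be given by Lemma 3. Then

$$\rho:=\tfrac12+\max_{\Gamma\times[0,t_1]}\beta<1.$$

The sets $E_j$ in (2.6) are compact and do not meet $t=T$. Using cutoffs in time, choose $\phi_j\in C_T$ with

$$|\phi_j|\le\rho,\qquad\phi_j=\tfrac12+\beta\ \text{ on }E_j,\qquad\big\|\phi_j-(1+\beta)1_{E_j}+\tfrac12\big\|_1\le1/j .\tag{4.10}$$

By Lemma 2, the set

$$\mathcal Y_j=\{y_Q\in L^\infty(Q):\ \|\varphi^0/j-\phi_j\|_\infty<1/j\}$$

is open and contains smooth functions. For $j\ge2$, its elements satisfy $\kappa_{\rm off}\ge\kappa_{\rm lin}>0$.

Let $\tau_j=\theta_0t_1/j$ be the end of the first pulse, and let $y_U$ be the state of the constant control $U$. By (P2),

$$\delta_j:=\min\Big\{\frac1{4j},\ \frac12\min_{\bar\Omega}y_U(\cdot,\tau_j)\Big\}>0 .$$

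We claim that $\delta=\delta_j$ and $\mathcal Y=\mathcal Y_j$ have the required properties for all large $j$. Otherwise, for infinitely many $j$, there are a bound $u_d=u_{d,j}\in(0,\delta_j]$, a target in $\mathcal Y_j$, a parameter $\kappa=jk_j$ and a nonzero optimal control $-v_j$ that violate one of the assertions. If (iii) is violated, we also fix multipliers that violate it. We show that all assertions hold along a subsequence, which is a contradiction.

b) *Passage to the relaxed problem.* The sequence $k_j$ is bounded by Theorem 3.1, and $v_j$ is bounded in $L^\infty(\Sigma)$ by Lemma 1. Along a subsequence,

$$k_j\to k,\qquad v_j\overset*\rightharpoonup v,\qquad1_{E_j}v_j\overset*\rightharpoonup p,\qquad z_j:=y_{v_j}\to z:=y_v\ \text{ uniformly}.$$

The constraints give $v\ge z$, so $z\ge0$ by (P2). They also give $\theta z\le p\le\theta U$ and $v-p\ge(1-\theta)z$. Thus $(p,v)$ is a relaxed control.

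Since $v_j\ge z_j-\delta_j\ge-o(1)$, we have $\|v_j\|_1\to\int v$. From (3.1), (4.10) and $\int(v-z^3)=\int_\Omega z(T)$, we infer

$$j^{-1}\big(J_\kappa(0)-J_\kappa(-v_j)\big)\to\Pi_k(p,v).$$

To construct a competitor, let $Z_j$ be the forward solution of

$$\partial_nZ_j+Z_j^3=V_j:=U1_{E_j}+Z_j1_{\Sigma\setminus E_j},\qquad Z_j(0)=0.$$

Then $0\le Z_j\le U^{1/3}$, so $-V_j$ is feasible. By (P1) and uniqueness for (4.4), $Z_j\to Z$ uniformly and $V_j\to V$ weakly*. Therefore

$$j^{-1}\big(J_\kappa(0)-J_\kappa(-V_j)\big)\to(1-k)\int V.\tag{4.11}$$

Comparing the optimal control $-v_j$ with $0$ and $-V_j$, we obtain (4.7).

The limit (4.11) also holds if $k_j$ and $k$ are replaced by any fixed number in $(0,1)$. Hence the thresholds of our sequence of problems satisfy

$$\liminf_{j\to\infty}\kappa_{\rm off}/j\ge1.\tag{4.12}$$

c) *The limit is not zero.* Suppose that the first alternative of Lemma 4 holds. Then $k\ge1$ and $z_j\to0$ uniformly. By Lemma 1 and (P3),

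$$\|z_j^3\|_1\le\|z_j\|_\infty^2\,\big\|S_0|v_j|\big\|_1=o(1)\|v_j\|_1 .$$

Since $\rho<1$ and $v_j\ne0$, (3.1) gives, for large $j$,

$$j^{-1}\big(J_\kappa(0)-J_\kappa(-v_j)\big)\le\big(\rho-k+o(1)\big)\|v_j\|_1<0.$$

This contradicts optimality. Hence $(p,v)=(\theta U,V)$, $z=Z$ and $k\le1$.

The nonnegative functions $(U-v_j)1_{E_j}$ and $(v_j-z_j+u_{d,j})1_{\Sigma\setminus E_j}$ now converge weakly* to zero, and so they converge to zero in $L^1(\Sigma)$. Consequently,

$$\big\|v_j-U1_{E_j}-Z1_{\Sigma\setminus E_j}\big\|_1\to0 .\tag{4.13}$$

d) *Proof of (ii).* For large $j$, we have $z_j\ge2$ for $t\ge t_0$. Thus $\frac14+S_01_{\{t<t_0\}}$ is a supersolution of the problem defining $S1$, and $S1\le\frac12$. Since $z_j\le U^{1/3}$, $U-v_j\le U+o(1)$ and $U\ge8$, the function in (4.1) satisfies

$$-U-u_{d,j}+z_j+S(U-v_j)\le-U/2+U^{1/3}+o(1)\le-2+o(1).$$

This proves (ii). In particular, multipliers exist.

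e) *Convergence of the adjoint states.* Take the multipliers fixed in a), or arbitrary ones if none were fixed. Set $\psi_j=\bar\psi/j$ and $\mu_j=\bar\mu/j$. Let $\xi_j$ be the backward solution of

$$\partial_n\xi_j=-3z_j^2\psi_j-\mu_j,\qquad\xi_j(T)=0.\tag{4.14}$$

By (2.5) and (4.3), $\psi_j=\phi_j+\xi_j+o(1)$ uniformly on $\Sigma$.

Where $\mu_j>0$, we have $v_j=z_j-u_{d,j}<U$. There, (4.2) gives $\mu_j=-\psi_j+O(1)$. Hence $\xi_j$ satisfies

$$\partial_n\xi_j+\big(3z_j^2-1_{\{\mu_j>0\}}\big)\xi_j=O(1)\quad\text{in }L^\infty(\Sigma).$$

By (P1), the functions $\xi_j$ are uniformly bounded, and then so are $\psi_j$, $\mu_j$ and the fluxes in (4.14). Along a subsequence, $\xi_j-\frac12$ therefore converges uniformly to a backward solution $\pi$. By (4.10),

$$\psi_j-\pi-(1+\beta)1_{E_j}\to0\quad\text{in }L^1(\Sigma)\text{ and uniformly on }E_j.\tag{4.15}$$

Recall that $0<Z\le U^{1/3}<U$ on $\Sigma$. By (4.13), the following holds outside a set whose measure tends to zero:

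- On $E_j$, the mixed constraint is inactive, so $\mu_j=0$.
- On $\Sigma\setminus E_j$, we have $0<v_j<U$, so $\mu_j=k_j-\psi_j+\nu v_j/j$ by (4.2).

It follows that $\mu_j\to(1-\theta)(k-\pi)$ weakly*. With $c=3Z^2-1+\theta$, the limit of (4.14) is

$$\partial_n\pi+c\pi=-3\theta(1+\beta)Z^2-(1-\theta)k\le0,\qquad\pi(T)=-\tfrac12 .$$

By (4.5) and (4.6), the function $e=\pi+\beta$ satisfies

$$\partial_ne+ce=2aZ^2+(1-\theta)(1-k),\qquad e(T)=0 .$$

This right-hand side is nonnegative, and it is positive for $t>t_1$. From (P2), we conclude

$$-\tfrac12\le-\beta\le\pi\le0,\qquad e_0:=\min_{\Gamma\times[0,t_1]}e>0.\tag{4.16}$$

f) *Proof of (i).* By (4.15) and (4.16), $\psi_j\ge1+e_0-o(1)$ on $E_j$. Since $k\le1$, this exceeds $k_j+\nu U/j$ for large $j$. The last inequality in (4.2) is then strict on $E_j$, so $v_j=U$ a.e. on $E_j$.

In particular, $v_j=U$ for $t<\tau_j$, and $z_j(\cdot,\tau_j)\ge2\delta_j$ on $\bar\Omega$. For $t>\tau_j$, the mixed constraint and $\delta_j\le1/4$ give

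$$\partial_nz_j+z_j^3-z_j\ge-\delta_j\ge(2\delta_j)^3-2\delta_j .$$

By (P2), $z_j\ge2\delta_j$ for all $t\ge\tau_j$. The mixed constraint now yields $v_j\ge z_j-\delta_j\ge\delta_j$ for these times. This proves (i).

g) *Proof of (iii).* If $\kappa\ge\frac23\kappa_{\rm off}$ along a subsequence, then $k\ge\frac23$ by (4.12). By (4.15) and (4.16), the measure of $\{|\psi_j|\ge k_j\}\setminus E_j$ tends to zero. Since $|E_j|\le\varepsilon|\Sigma|/2$, assertion (iii) holds for large $j$. □

**Remark 2 (The correct sparsity relation)** Theorem 4.1 contradicts the first implication in (4.28) of Casas and Tröltzsch (2019), which is (1.4). It also contradicts their formula (4.30), which expresses $\bar\lambda$ as the projection of $-\bar\psi/\kappa$ onto $[-1,1]$, because here $\bar\lambda\equiv-1$. Their treatment of the set $\{\bar u<0\}$ needs $u_d+\bar y\ge0$.

By (4.2), $\bar u(x,t)$ minimizes $s\mapsto\bar\psi s+\frac\nu2s^2+\kappa|s|$ on $[u_a,u_d+\bar y(x,t)]$. The valid implication is therefore

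$$|\bar\psi|\le\kappa\ \Longrightarrow\ \bar u=\min\{0,\,u_d+\bar y\}.$$

By Lemma 1, this reduces to (1.4) if $|u_a|\le u_d^3$. Some restriction on the bounds is thus necessary in Theorem 4.1. The conclusions of Casas and Tröltzsch (2019) for global solutions and sufficiently large $\kappa$ are not affected.

**Remark 3 (Both features are needed)** If the mixed constraint is replaced by $u\le u_d$, then (1.4) holds. The adjoint state is continuous and vanishes at $T$, so every optimal control vanishes near $t=T$.

If instead $y^3$ is removed from (1.2), then $\kappa_{\rm off}=\kappa_{\rm lin}$ by the proof of Theorem 3.1. Assume that this value is positive, and let $u_\kappa$ minimize $J_\kappa$ subject only to $|u|\le1$. The analogue of (3.1) gives $\frac\nu2\|u_\kappa\|_2^2\le(\kappa_{\rm lin}-\kappa)\|u_\kappa\|_1$. As $\kappa\uparrow\kappa_{\rm lin}$, the adjoint states $\varphi_\kappa$ therefore converge uniformly to $\varphi^0$, and $|u_\kappa|\le(|\varphi_\kappa|-\kappa)^+/\nu\to0$ uniformly. For $\kappa$ slightly below $\kappa_{\rm lin}$, convexity shows that $u_\kappa$ is also the optimal control under (1.3). It is nonzero and vanishes near $t=T$.

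## 5. Appendix

We prove Theorem 3.2. Throughout, $T\ge1$, and constants are independent of $T$ and of the control. Write

$$(S_0g)(x,t)=\frac1{|\Omega|}\int_0^t\!\int_\Gamma g\,d\sigma ds+(\tilde Sg)(x,t).$$

By (P3), $\int_0^\infty\!\int_\Gamma\big|K(t,x,\xi)-|\Omega|^{-1}\big|^r\,d\sigma(\xi)dt$ is bounded uniformly in $x$ for $1\le r<(N+1)/N$. Hölder's inequality and Fubini's theorem give

$$\|\tilde Sg\|_\infty\le C\min\{\|g\|_\infty,\|g\|_{N+2}\},\qquad\|\tilde Sg\|_1\le C\|g\|_1.\tag{5.1}$$

### 5.1. Almost extremal controls

Set

$$t_1=2T/3,\qquad L=\gamma t_1,\qquad M^3=(U/2)^{1/2}L^{-3/4},\qquad\theta_0=M^3/U.$$

For large $T$, we have $\theta_0<1$ and $M<u_d$. Let $w$ be the state of the control $M^31_{\{t<t_1\}}$, so that $0\le w\le M$.

With $E_j$ from (2.6), the states $w_j\ge0$ of $U1_{E_j}$ converge uniformly to $w$. If $U=u_d$, the control $U1_{E_j}$ is feasible. Otherwise, $-U1_{E_j}$ is feasible for large $j$, since then $w_j\le u_d$. Both controls have $L^1$-norm $P=M^3|\Omega|L$, and

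$$\|U1_{E_j}-w_j^3\|_1\ge P+\|w_j^3\|_1-2\int_{E_j}w_j^3 .$$

We let $j\to\infty$ and use $\|w^3\|_1=P-\int_\Omega w(T)$ and $\int\theta w^3\le\theta_0P$. This gives

$$2-R(T)\le2\theta_0+\frac1P\int_\Omega w(T).$$

Since $|\partial_nw|\le M^3$, (5.1) shows that $w\ge r(t):=|\Omega|^{-1}\int_\Omega w(t)-CM^3$ on $\Sigma$. Hence $r'\le-\gamma(r^+)^3$ on $(t_1,T)$, and

$$r(T)\le\big(2\gamma(T-t_1)\big)^{-1/2}=L^{-1/2}.$$

Altogether,

$$2-R(T)\le\frac{2M^3}U+\frac1{M^3L^{3/2}}+\frac CL=c_*T^{-3/4}+O(T^{-1}).\tag{5.2}$$

### 5.2. The estimate for all feasible controls

Fix $0<c<c_*$ and set $\varepsilon=cT^{-3/4}$. For $u\in F\setminus\{0\}$, write

$$y=y_u,\qquad Y=y_{|u|},\qquad P=\|u\|_1,\qquad m=\int_\Omega Y(T),\qquad D=2P-\|u-y^3\|_1 .$$

We show that $D\ge\varepsilon P$ for all such $u$ if $T$ is large. By (2.4),

$$D=\big(P-\|y^3\|_1\big)+\int\big(|u|+|y|^3-|u-y^3|\big)\ge m.\tag{5.3}$$

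a) *Small controls.* For a constant $c_0>0$, put $P'=\min\{P,c_0T^{-1/2}\}$ and $g=(P'/P)|u|$. By Lemma 1, $g$ is uniformly bounded and $0\le y_g\le S_0g$. Hence (5.1) gives

$$\|y_g^3\|_1\le CT(P')^3+4\|\tilde Sg\|_\infty^2\|\tilde Sg\|_1\le C\big(c_0^2+c_0^{2/(N+2)}\big)P' .$$

Fix $c_0$ so small that this is at most $P'/2$. Then $m\ge\int_\Omega y_g(T)\ge P'/2$.

If $P\le c_0T^{-1/2}$, we obtain $D\ge P/2\ge\varepsilon P$ for large $T$. We may therefore assume

$$m\ge\tfrac12c_0T^{-1/2}.\tag{5.4}$$

b) *Cancellation between $u$ and $y^3$.* The last integrand in (5.3) equals $2\min\{|u|,|y|^3\}$ where $uy>0$, and it is zero elsewhere. Since $|u|\le U+|y|$, it is at least $2u\,h(y)$, where

$$h(s)=\frac{s^3}{U+|s|+|s|^3}.$$

The function $h$ is increasing and vanishes at zero. Thus (2.2), with $H(s)=\int_0^sh$, gives $\int u\,h(y)\ge\int y^3h(y)$. By (5.3) and (2.4),

$$D-\varepsilon P\ge(1-\varepsilon)m-\int f,\qquad f:=\varepsilon|y|^3-2y^3h(y).\tag{5.5}$$

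Where $f>0$, we have $|h(y)|<\varepsilon/2$, and hence $|y|=o(1)$ as $T\to\infty$. Maximizing the quadratic function $s\mapsto\varepsilon s-2s^2/(U+o(1))$, we find

$$f\le\min\Big\{\frac{(U+o(1))\,\varepsilon^2}8,\ \varepsilon Y^3\Big\}.\tag{5.6}$$

c) *The last time at which $Y$ is large.* Fix $\eta\in(0,1)$ and set

$$W=(Y+\eta T^{-1/2})^{-1},\qquad I(t)=\frac1{|\Omega|}\int_\Omega W(t)^2 .$$

From (2.2), we obtain

$$I'+\frac6{|\Omega|}\int_\Omega|\nabla W|^2=\frac2{|\Omega|}\int_\Gamma(Y^3-|u|)W^3\le2\gamma.\tag{5.7}$$

Since $I(0)=T/\eta^2$, it follows that $\int_Q|\nabla W|^2\le C_\eta T$.

Let $\alpha T$ be the last time in $[0,T]$ at which $I\le\eta^2T$, and put $\alpha=0$ if there is none. The trace and Poincaré inequalities give

$$\big\|W(t)-\sqrt{I(t)}\big\|_{L^2(\Gamma)}\le C\|\nabla W(t)\|_{L^2(\Omega)} .$$

By Chebyshev's inequality, the set $\{(x,t)\in\Sigma:\ t>\alpha T,\ W\le\eta\sqrt T/2\}$ has measure at most $C_\eta$. At all other points of $\Sigma$ with $t>\alpha T$, we have $Y\le2/(\eta\sqrt T)$.

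We use the second bound of (5.6) at these other points and the first bound everywhere else. This yields

$$\int f\le\frac{(U+o(1))\,\varepsilon^2}8\big(\alpha|\Gamma|T+C_\eta\big)+C_\eta\,\varepsilon T^{-1/2}=\Big(\frac{c^2U|\Gamma|\alpha}8+o(1)\Big)T^{-1/2}.\tag{5.8}$$

For fixed $\eta$, the terms $o(1)$ are uniform in $u$.

d) *Conclusion.* If $\alpha=0$, then (5.4), (5.5) and (5.8) give $D\ge\varepsilon P$ for large $T$.

If $\alpha>0$, then Jensen's inequality and (5.7) give

$$\Big(\frac m{|\Omega|}+\eta T^{-1/2}\Big)^{-2}\le I(T)\le\big(\eta^2+2\gamma(1-\alpha)\big)T .$$

Together with (5.5) and (5.8), this implies

$$\frac{\sqrt T}{|\Omega|}(D-\varepsilon P)\ge\frac1{\sqrt{\eta^2+2\gamma(1-\alpha)}}-\eta-\frac{c^2U\gamma\alpha}8-o(1).\tag{5.9}$$

Since $\alpha\sqrt{1-\alpha}\le2/(3\sqrt3)$ on $[0,1]$, we have

$$\frac{c^2U\gamma\alpha}8\sqrt{2\gamma(1-\alpha)}\le\frac{c^2U\gamma^{3/2}}{6\sqrt6}=\Big(\frac c{c_*}\Big)^2<1 .$$

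We can therefore fix $\eta$ so small that the right-hand side of (5.9), without the term $o(1)$, has a positive minimum over $\alpha\in[0,1]$. Then $D\ge\varepsilon P$ for all $u\in F\setminus\{0\}$ and all large $T$.

Thus $2-R(T)\ge cT^{-3/4}$ for large $T$. Since $c<c_*$ was arbitrary, this and (5.2) prove Theorem 3.2. □

## References

Arendt, W., ter Elst, A.F.M. and Glück, J. (2020) Strict positivity for the principal eigenfunction of elliptic operators with various boundary conditions. *Adv. Nonlinear Stud.*, **20**, 633–650.

Brezis, H. and Strauss, W.A. (1973) Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, **25**, 565–590.

Casas, E., Herzog, R. and Wachsmuth, G. (2012) Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. *SIAM J. Optim.*, **22**, 795–820.

Casas, E. and Tröltzsch, F. (2019) Optimal sparse boundary control for a semilinear parabolic equation with mixed control-state constraints. *Control and Cybernetics*, **48** (1).

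Casas, E. and Tröltzsch, F. (2020) Sparse optimal control for the heat equation with mixed control-state constraints. *Math. Control Relat. Fields*, **10**, 471–491.

Casas, E. and Tröltzsch, F. (2021) Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers. *ESAIM Control Optim. Calc. Var.*, **27**, article 2.

Davies, E.B. (1989) *Heat Kernels and Spectral Theory.* Cambridge University Press, Cambridge.

El Mezegueldy, R. and Dardour, Z. (2026) Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098.

Nittka, R. (2011) Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, **251**, 860–880.

Pighin, D. (2023) Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.*, **25**, 2127–2162.

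Ponce, A.C. and Wilmet, N. (2018) Optimal control of nonlinear elliptic problems with sparsity. *SIAM J. Control Optim.*, **56**, 2513–2535.

Raymond, J.P. and Zidani, H. (1999) Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Appl. Math. Optim.*, **39**, 143–177.

Stadler, G. (2009) Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.*, **44**, 159–181.

Warga, J. (1972) *Optimal Control of Differential and Functional Equations.* Academic Press, New York.
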